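# Width and Training Time of Two-layer Max-Pooling Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Max pooling passes the gradient through one patch only, so a convolutional filter may rarely see the pattern it has to learn. We determine how much this delays stochastic gradient descent in the model of Yu, Zhang and Zhu, where one of $k$ patches in $\mathbb R^d$ decides the label. Their guarantee of perfect accuracy needs more than $4^k$ steps. We prove that $O(k/\log k)$ filters and $k^2$ steps suffice for the same algorithm, uniformly in $d\ge5$. This width is optimal when $d\ge C\log^2k$. At the same learning rate, a network that is narrower by a constant factor stays near chance level for $4^k/(k^6d)$ steps. With the best learning rate, a narrow network of width $h$ needs $\exp(\Theta(k/h))$ steps. We also improve the alignment rate of the filters from $t^{-1/2+\sigma}$ to the optimal order $1/t$, for every angle between the key patterns. Finally, we extend the polynomial guarantee to arbitrary label-independent distributions of the non-key patterns.

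## 1 Introduction

Convolutional neural networks (CNNs) recognize an object by finding a characteristic pattern somewhere in an image. Max pooling makes such detectors easy to represent. It is less clear how long gradient methods take to find them, since a random filter usually responds more strongly to some irrelevant patch.

Yu, Zhang and Zhu [1] introduced a model in which this question can be studied exactly. An input consists of a key pattern, which determines its label, and $k-1$ random non-key patterns. A two-layer CNN with $h$ filters is trained by stochastic gradient descent (SGD) with learning rate $\eta$. Their main theorem shows that suitable filters align at rate $O(t^{-1/2+\sigma})$, with probability $1-O(t^{-\sigma})$, and that the accuracy eventually equals 1. For $\eta\le1$, their explicit time bound exceeds $4^kh^2/\eta^2$, so it is exponential in $k$ and worsens with the width. For key patterns at an acute angle, it also requires the labels to alternate.

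In this work we keep their data, network, initialization and algorithm, and use i.i.d. examples at every angle. We show that the training time undergoes a transition at width

$$h\asymp \frac{k}{\log(1/\eta)}\qquad(2^{-k}\le\eta\le 1/k).$$

Above this width, $\eta^{-2}$ steps give accuracy 1. Below it, if $d\ge C\log^2k$, the time is $4^k$ up to polynomial factors. Thus the exponential in [1] has the correct base for narrow networks, while a sublinear number of filters reduces the time to $k^2$. We also show that the true alignment rate is $1/t$, with exponential tails.

To our knowledge, these are the first polynomial upper bound and the first lower bound on the training time in this model.

### 1.1 Related Works

**Learning dynamics with max pooling.** The closest work after [1] is by Brutzkus and Globerson [2]. They take all patterns from a finite orthonormal set and train layer by layer with the logistic loss. With more than $8d^3$ filters, they obtain test error $O(\sqrt{d/|S|})$ from a sample $S$. We borrow their idea of following filters that are "lucky" at initialization. Their lucky filters select the key pattern on every example of their class, whereas ours may initially do so on a vanishing fraction. The same authors separated wide and narrow networks on an XOR detection task [3]. Levien and GrandPre [4] derive asymptotic phase diagrams for a single filter with softmax pooling. These works do not determine the width needed for fast training as $k$ grows.

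**Other feature-learning models.** Signal and noise models with sum pooling are analyzed in [5, 6]. Xiang and Chakraborty [7] prove early alignment with sum pooling, and leave max pooling open in their setting. Under sum pooling the patches do not compete for the gradient. For sparse parities, Edelman et al. [8] study trade-offs in which width acts as a parallel search.

**Proof techniques.** From [1] we take the decomposition of a filter into key and non-key parts, the $2^{-k}$ bound on the chance of selecting a key pattern, and the cancellation between labels in second moments. Our exponential drift estimate follows Hajek [9]. The lower bound uses negative powers as Lyapunov functions, a method of Lamperti [10]; see also [11].

## 2 Problem Setup

### 2.1 Data Distribution and Network Architecture

**Binary classification task.** An input $x=(x[1],\dots,x[k])$ has $k\ge2$ patches in $\mathbb R^d$. Fix distinct unit vectors $p_+,p_-$, the key patterns, and put

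$$\rho=\langle p_+,p_-\rangle,\qquad \rho_+=\max\{\rho,0\},\qquad \gamma=1-\rho_+,\qquad V=\operatorname{span}\{p_+,p_-\}.$$

We assume $m=\dim V^\perp\ge1$. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change between occurrences.

**Definition 1 (The Clean Distribution $\mathcal D$ [1]).** The label $y$ is uniform on $\{\pm1\}$, and one patch of $x$ equals $p_y$. The other patches $\xi_1,\dots,\xi_{k-1}$, called the *background*, are i.i.d. uniform on the unit sphere of $V^\perp$ and independent of $y$.

Let $X$ be one coordinate of a uniform unit vector in $V^\perp$. For independent copies $X_j$, write

$$M=\max\{0,X_1,\dots,X_{k-1}\},\qquad \mu=EM.$$

The standard estimate $\mu\asymp\min\{1,\sqrt{(\log k)/d}\}$ helps in reading the results, but is not used in the proofs.

**CNN architecture.** The network is

$$F(x;W)=\sum_{i=1}^h a_if(x;w_i),\qquad f(x;w)=\max\{0,\langle w,x[1]\rangle,\dots,\langle w,x[k]\rangle\}.$$

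Its accuracy is $P_{(x,y)}\{yF(x;W)>0\}$.

### 2.2 Learning Process

The signs $a_i\in\{\pm1\}$ and the unit vectors $w_i^{(0)}$ are uniform and independent. The signs stay fixed. As in [1], we run SGD on the loss $-yF(x;W)$, with one fresh example per step:

$$w_i^{(t+1)}=w_i^{(t)}+\eta\,a_i\,y^{(t+1)}x^{(t+1)}[u]\;\mathbb 1\{f(x^{(t+1)};w_i^{(t)})>0\}.$$

Here $u$ is the patch with the largest response to $w_i^{(t)}$. Ties go to the first maximizing background patch. We write $B=1+1/\eta$.

Filter $i$ *survives*, an event denoted $\mathcal S_i$, if at every step it has positive inner product with at least one key pattern. It is *safe* if $\langle w_i^{(0)},p_{a_i}\rangle>0\ge\langle w_i^{(0)},p_{-a_i}\rangle$. This has probability $\arccos(\rho)/(2\pi)$. When $\rho=-1$, we call every filter safe.

**Proposition 1.** Almost surely, every safe filter survives, and every filter that does not survive has norm $o(t)$.

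## 3 Main Results

Theorem 1 describes the surviving filters at any width. Theorems 2 and 3 bound the training time of wide and narrow networks. Throughout this section the examples are i.i.d. from $\mathcal D$, and $\rho\in[-1,1)$ is arbitrary. All proofs are in the Appendix.

### 3.1 Learning with Arbitrary Width

**Theorem 1 (Optimal Alignment Rate).** Let $\eta>0$ and $\delta\in(0,1)$. Let $\theta_t$ be the angle between $w_i^{(t)}$ and $p_i^*=p_{a_i}-\rho_+p_{-a_i}$.

(1) For every $t\ge C\mu^{-1}\big(2^kB+4^k\log(2/\delta)\big)$,

$$P\Big\{\mathcal S_i\ \text{ and }\ \theta_t>\frac{C\,(B+\mu^{-1}\log(2/\delta))}{t}\Big\}\le\delta .$$

(2) Almost surely on $\mathcal S_i$,

$$\frac{w_i^{(t)}}t\to\frac\eta2\,p_i^*,\qquad \liminf_{T\to\infty}\frac1T\sum_{t\le T}t\sin\theta_t\ge\frac{\gamma}{8\mu}.$$

(3) Condition on an initialization with at least $\omega h>0$ safe filters of each sign, and let $R=2^k+1/\omega$. With probability at least $1-\delta$, the accuracy is 1 at all steps $t\ge C(RB+R^2\log(2/\delta))$.

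By part (2), neither the rate $1/t$ nor the factor $\mu^{-1}$ in the angle bound can be improved. In part (3), both signs have a safe filter with probability at least $1-2e^{-ch}$. For $\rho\le0$ this probability is at least $1-2(7/8)^h$, as in [1].

### 3.2 Learning with Wide Networks

**Theorem 2 (Polynomial Training Time).** Let $d\ge5$, $\eta\le1/k$ and $\Lambda=\min\{k,\log(1/\eta)\}$. With probability at least

$$1-2e^{-ch\Lambda/k}-Ce^{-c\log^2k},$$

the accuracy is 1 at all steps $t\ge\eta^{-2}$.

Taking $\eta=1/k$, we see that $O(k/\log k)$ filters and $k^2$ steps suffice. The time depends on neither $d$ nor $h$.

The proof follows the filters whose initial response to their key pattern exceeds that of a random background patch with probability at least $1-c\Lambda/k$. They form a fraction of order $\Lambda/k$ of the network. Each selects its key pattern with probability at least a small power of $\eta$, which is enough to outrun the noise of SGD.

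### 3.3 Learning with Narrow Networks

**Theorem 3 (Exponential Lower Bound).** There is an absolute constant $C$ with the following property. Let $d\ge C\log^2k$ and $\eta>0$, and let $T$ be an integer with

$$1\le T\le\max\Big\{\frac{2^k}{k},\ \frac{4^k}{k^6d}\Big\}.$$

Put $\Lambda_T=\log(k+\min\{T,1/\eta\})$. With probability at least $(1-C\Lambda_T/k)_+^h$, the accuracy is at most $\frac12+hk^{-10}$ at all steps $t\le T$.

To combine the bounds, let $T(h,\eta)$ be the first $t\ge1$ such that the accuracy at step $t$ is 1 with probability at least $2/3$.

**Corollary 1 (Width and Time).** Let $k\ge C$ and $d\ge C\log^2k$.

(1) For $2^{-k}\le\eta\le1/k$,

$$T(h,\eta)\le\lceil\eta^{-2}\rceil\quad\text{if }h\ge\frac{Ck}{\log(1/\eta)},$$

$$\frac{4^k}{k^6d}\le T(h,\eta)\le C4^k\quad\text{if }C\le h\le\frac{ck}{\log(1/\eta)}.$$

(2) For $C\le h\le ck/\log k$,

$$e^{ck/h}\le\min_{\eta>0}T(h,\eta)\le e^{Ck/h}.$$

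In particular, some learning rate gives a training time polynomial in $k$ if and only if $h=\Omega(k/\log k)$.

## 4 Extensions: Arbitrary Non-key Patterns

Theorems 2 and 3 use the rotational symmetry of the background. Polynomial training time does not require it.

**Definition 2 (General Background).** In Definition 1, let $(\xi_1,\dots,\xi_{k-1})$ have any joint distribution independent of $y$, with each patch in the unit ball of $V^\perp$. Let $L\le k-1$ bound the number of distinct background patches in one input.

**Theorem 4 (Learning with a General Background).** Let $\chi=(1+0.58/\gamma)^2$ and $\delta\in(0,1)$. Under Definition 2, suppose that

$$\eta\le\frac{c}{\sqrt d\,\log(2/\delta)},\qquad h\ge CL^\chi\log(2/\delta).$$

With probability at least $1-\delta$, the accuracy is 1 at all steps $t\ge C\big(L^\chi/\eta+L^{2\chi}\log(2/\delta)\big)$.

For $\rho\le0$ we have $\chi<5/2$. The distribution of [2] has $\rho=0$ and $L\le\min\{k,d\}$. On it, $O(\min\{k,d\}^{5/2})$ filters therefore give zero error, compared with the width $8d^3$ assumed in [2]. The algorithms differ, and our theorem does not imply their sample complexity bound.

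## 5 Conclusion & Future Work

We have determined, up to constants, the width at which SGD begins to learn key patterns in polynomial time. We have also found the exponential cost of a smaller width and the optimal alignment rate.

Our lower bound concerns this algorithm and leaves open the range $d<C\log^2k$. We do not claim that the time $k^2$ is optimal. It would be interesting to find the corresponding thresholds for the noisy and finite-sample settings of [1], and for training both layers.

## Appendix

### Notations

Let $n=k-1$, and let $\mathcal F_t$ be generated by the initialization and the first $t$ examples. Each filter depends only on its own initialization and the data. By symmetry between the labels, we follow a filter with $a_i=1$.

Put $w_t=w_i^{(t)}/\eta$, so that $\|w_t\|<B+t$. Let $z_t$ be its projection on $V^\perp$, and write

$$\alpha_t=\langle w_t,p_+\rangle,\qquad \beta_t=\langle w_t,p_-\rangle,\qquad r_t=\|z_t\|.$$

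For $a_i=-1$, the roles of $p_+$ and $p_-$ are exchanged.

Let $N(z)=\max\{0,\langle z,\xi_1\rangle,\dots,\langle z,\xi_n\rangle\}$, and let $N_{t+1}$ be $N(z_t)$ evaluated on example $t+1$. At that step the filter can move in three ways.

- A *positive hit* occurs if $y=1$ and $\alpha_t>N_{t+1}$. It adds $p_+$.
- A *negative hit* occurs if $y=-1$ and $\beta_t>N_{t+1}$. It subtracts $p_-$.
- A *background update* occurs if there is no hit and $N_{t+1}>0$. It adds $y\xi_*$, where $\xi_*$ is the maximizing background patch.

Let $J_t$ and $I_t$ count the positive and negative hits up to step $t$, and let $K_t=J_t+I_t$. Then

$$\alpha_t=\alpha_0+J_t-\rho I_t,\qquad \beta_t=\beta_0+\rho J_t-I_t. \tag{1}$$

In particular, $\alpha_t-\beta_t$ is nondecreasing. A negative hit requires $\beta>0$. Applying this at the most recent negative hit gives the first of the bounds

$$I_t\le\rho_+J_t+B,\qquad \alpha_t\ge\tfrac\gamma2K_t-2B. \tag{2}$$

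The second follows from the first and the identity $J-\rho_+I=\frac\gamma2K+\frac{1+\rho_+}2(J-I)$.

By (1), $\beta_t>\beta_0$ implies $I_t<J_t$. Hence

$$\text{as long as negative hits occur only when }\beta>\beta_0,\text{ we have }I_t\le J_t\text{ and }\alpha_t\ge\alpha_0. \tag{3}$$

Under $\mathcal D$, almost surely $r_t>0$ for all $t$. For $m\ge2$ this holds because the patches have no atoms, and for $m=1$ because $z_0$ has a density. Put $M_{t+1}=N_{t+1}/r_t$. By rotational invariance, the pair $(y_{t+1},M_{t+1})$ is independent of $\mathcal F_t$, and consists of a uniform sign and an independent copy of $M$.

We use Ville's inequality: a nonnegative supermartingale with initial value $S_0$ ever reaches $u$ with probability at most $S_0/u$. Lemmas 1–4 hold conditionally on the initialization.

### Proofs for Section 2

**Lemma 1.** Let $D_t$ be adapted, with $|D_t|\le1$ and $E[D_t\mid\mathcal F_{t-1}]\le0$. For $u,\kappa>0$,

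$$P\Big\{\exists t:\ \sum_{j\le t}D_j\ge u+\kappa t\Big\}\le e^{-2\kappa u}.$$

**Proof.** By Hoeffding's lemma, $\exp(2\kappa\sum_{j\le t}D_j-2\kappa^2t)$ is a supermartingale. Apply Ville's inequality. ∎

Define

$$H_t=\begin{cases}\sqrt{r_t^2+(\beta_t)_+^2},&\alpha_t\ge\beta_t,\\ \|w_t\|,&\alpha_t<\beta_t.\end{cases}$$

Then $\max\{r_t,\beta_t\}\le H_t\le\|w_t\|$. Thus $H_t$ bounds the output $f(x;w_t)$ on every input of the opposite class.

**Lemma 2.** Assume Definition 2. Let $Q_t=H_t$, or let $Q_t=r_t$ and assume $\alpha_0\ge\beta_0$.

(i) There are adapted variables $\Delta_t$ such that

$$Q_{t+1}^2\le Q_t^2+2\Delta_{t+1}+1,\qquad|\Delta_{t+1}|\le Q_t,\qquad E[\Delta_{t+1}\mid\mathcal F_t]\le0.$$

(ii) Under $\mathcal D$, with $Q=H$, we have $E[\Delta_{t+1}\mid\mathcal F_t]\le-\gamma\mu H_t/3$ whenever $\alpha_t>H_t$.

(iii) For $u,\kappa>0$, $\;P\{\sup_t(Q_t-Q_0-\kappa t)>u\}\le e^{1-\kappa u}$.

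**Proof.** We drop time indices, fix the new background, and average over the label.

Let $Q=H$ and $\alpha<\beta$. Take $\Delta=yf(x;w)$ and expand $\|w_{t+1}\|^2$, which bounds $H_{t+1}^2$. The average of $\Delta$ is $\frac12(\max\{\alpha,N\}-\max\{\beta,N\})\le0$.

Let $Q=H$ and $\alpha\ge\beta$, an inequality that persists at the next step. Take $\Delta=\rho\beta_+$ on a positive hit, $\Delta=-\beta_+$ on a negative hit, and $\Delta=yN$ otherwise. The first inequality in (i) follows from $(\beta+b)_+^2\le(\beta_++b)^2$. If $N\ge\alpha$, neither label gives a hit, and the average is zero. If $N<\alpha$, the average is

$$\tfrac12\big(\rho\beta_+-\max\{N,\beta\}\big)\le-\tfrac\gamma2\max\{N,\beta\}.$$

When $\alpha>H$, this last case always applies. Under $\mathcal D$ we have $E\max\{N,\beta\}\ge\max\{\mu r,\beta_+\}\ge\mu H/\sqrt2$, which proves (ii).

For $Q=r$, take $\Delta=yN\,\mathbb 1\{\text{no hit}\}$. Its average is $-\frac N2\mathbb 1\{\beta\le N<\alpha\}\le0$. This completes (i).

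For (iii), put $\psi_t=\sqrt{Q_t^2+\kappa^{-2}}$. Concavity of the square root gives

$$\psi_{t+1}\le\psi_t+\Delta_{t+1}/\psi_t+\kappa/2. \tag{4}$$

Therefore $Q_t\le Q_0+1/\kappa+\kappa t/2+\sum_{j<t}\Delta_{j+1}/\psi_j$. If $u>1/\kappa$, apply Lemma 1 with offset $u-1/\kappa$ and slope $\kappa/2$. Otherwise the claim is trivial. ∎

**Proposition 1.** *Safe filters survive, and non-surviving filters have norm $o(t)$.*

**Proof.** If $\alpha_0>0\ge\beta_0$, then (3) gives $\alpha_t>0$ for all $t$. If $\rho=-1$, then $\alpha_t=-\beta_t\in\alpha_0+\mathbb Z$, and this set almost surely does not contain zero.

Once $\max\{\alpha_t,\beta_t\}\le0$, there are no more hits, so the projection on $V$ stays constant. Lemma 2(iii) with $\kappa=1,\frac12,\frac13,\dots$ gives $r_t\le H_t=o(t)$ almost surely. ∎

### Proofs for Section 3

**Lemma 3.** Let $\tau\ge16B/\gamma$ be an integer. Outside an event of probability $e^{-\tau/8}$, if $\alpha_t>r_t$ for all $t\ge\tau$, then $J_t\ge t/8$ and $\alpha_t\ge\gamma t/32$ for all $t\ge4\tau$.

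**Proof.** Apply Lemma 1 with offset $\tau/4$ and slope $1/4$. Outside an event of the stated probability, every interval $(\tau,t]$ contains at least $(t-2\tau)/4$ positive labels. Each gives a hit, because $N_{j+1}\le r_j<\alpha_j$. Now use (2). ∎

**Lemma 4.** Assume Definition 2. Suppose that each sign has at least $\omega h>0$ filters that individually satisfy

$$P\{\alpha_t\ge bt\text{ for all }t\ge T\}\ge1-\delta,$$

where $b>0$ and $T\ge8B/(b\omega)$. Then the accuracy is 1 at all $t\ge T$, with probability at least $1-4\delta-4e^{-(b\omega)^2T/128}$.

**Proof.** By Markov's inequality, outside probability $4\delta$, at least half of these filters of each sign satisfy the growth bound.

Put $\kappa=b\omega/8$ and $Z_i=\sup_t(H_{i,t}-H_{i,0}-\kappa t)\ge0$. Integrating Lemma 2(iii) gives $Ee^{\kappa Z_i/2}\le1+e<4$. By convexity, the same bound holds for $\bar Z=h^{-1}\sum_iZ_i$, without any independence. So $\bar Z\le\kappa T$ outside probability $4e^{-\kappa^2T/2}$.

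On these events, every example satisfies, for all $t\ge T$,

$$\frac{yF(x;W^{(t)})}{\eta}\ge\frac{\omega h}2bt-\sum_iH_{i,t}\ge h(4\kappa t-B-\kappa t-\kappa T)\ge h\kappa t>0.\qquad∎$$

**Theorem 1 (Optimal Alignment Rate).**

**Proof.** We condition on the initialization.

**(a) The key response overtakes $H_t$.** If $\max\{\alpha_t,\beta_t\}>0$, a hit has conditional probability at least $2^{-k}$, since $P(M=0)=2^{-n}$. Apply Lemma 1 to $2^{-k}$ minus the indicator that a step is a hit or starts with $\max\{\alpha,\beta\}\le0$. Use offset $2^{-k-2}\tau$ and slope $2^{-k-1}$. Outside probability $\exp(-4^{-k-1}\tau)$, on $\mathcal S_i$ we obtain $K_t\ge2^{-k-2}t$ for all $t\ge\tau$.

Put $\kappa=\gamma2^{-k-5}$. By (2), it follows that $\alpha_t\ge4\kappa t-2B$. By Lemma 2(iii), $H_t<B+2\kappa t$ for all $t\ge\tau$, outside probability $e^{1-\kappa^2\tau}$. Choose

$$\tau=\big\lceil C(2^kB+4^k\log(2/\delta))\big\rceil$$

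and apply Lemma 3. On $\mathcal S_i$, outside probability $\delta/2$,

$$\alpha_t>H_t\ \ (t\ge\tau),\qquad J_t\ge t/8\ \text{ and }\ \alpha_t\ge\gamma t/32\ \ (t\ge4\tau). \tag{5}$$

Part (3) follows from (5), Proposition 1 and Lemma 4, after dividing $\delta$ by a constant.

**(b) $H_t$ has exponential tails.** Let $\lambda=\gamma\mu/12$ and $\psi_t=\sqrt{H_t^2+\lambda^{-2}}$. When $\alpha_t>H_t$, inequality (4), Lemma 2(ii) and Hoeffding's lemma give

$$E[e^{\lambda\psi_{t+1}}\mid\mathcal F_t]\le e^{\lambda\psi_t}\exp(\lambda^2-4\lambda^2H_t/\psi_t)\le e^{-\lambda^2}e^{\lambda\psi_t}+C\lambda^2 .$$

For the last step, note that $H_t/\psi_t\ge1/2$ if $H_t\ge1/\lambda$, and that $\lambda\psi_t\le\sqrt2$ otherwise.

Define $v_t=E\big[e^{\lambda\psi_t}\mathbb 1\{\alpha_j>H_j\text{ for }\tau\le j<t\}\big]$. Then

$$v_{t+1}\le e^{-\lambda^2}v_t+C\lambda^2,\qquad v_\tau\le e^{\lambda(B+\tau)+1}.$$

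So $v_t\le C$ for $t\ge\tau+(B+\tau)/\lambda$. By Markov's inequality, for each $t$ allowed in part (1), both (5) and

$$H_t\le C\mu^{-1}\log(2/\delta) \tag{6}$$

hold on $\mathcal S_i$ outside probability $\delta$.

**(c) Upper bound on the angle.** With $P_V$ the projection on $V$,

$$w_t-J_tp_i^*=P_Vw_0+(\rho_+J_t-I_t)p_-+z_t.$$

The coefficient of $p_-$ is at least $-B$ by (2). It is nonpositive if $\rho\le0$, and equals $\beta_t-\beta_0\le H_t+B$ if $\rho>0$. Hence

$$\|w_t-J_tp_i^*\|\le2B+2H_t. \tag{7}$$

The angle between nonzero vectors $u,v$ is at most $\pi\|u-v\|/\|v\|$. Since $\|p_i^*\|^2=1-\rho_+^2$, part (1) follows from (5)–(7).

Now take $\delta=t^{-2}$ and apply the Borel–Cantelli lemma. Almost surely on $\mathcal S_i$, we have $H_t=O(\log t)$, and every sufficiently late positive example is a hit. Thus $J_t/t\to1/2$, and (7) gives the limit in part (2).

**(d) Lower bound on the angle.** We use the martingale strong law [12, Theorem 2.18]: martingale differences $D_t$ satisfy $\sum_{t\le T}D_t=o(T)$ almost surely on the event $\sum_tt^{-2}E[D_t^2\mid\mathcal F_{t-1}]<\infty$.

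Let $b_t=P(N_{t+1}<\beta_t\mid\mathcal F_t)$. A negative hit has conditional probability $b_t/2$. Given a negative label, a background update has probability $1-b_t$ if $\beta_t>0$, and $1-2^{-n}\ge\frac12$ otherwise. Its overall conditional probability is therefore at least $(1-b_t)/4$. By (2), on $\mathcal S_i$ the number $U_T$ of background updates satisfies

$$U_T\ge T/4-I_T/2-o(T)\ge\gamma T/4-o(T).$$

Expanding the squared norm gives $r_T^2\ge U_T-2\sum_{t<T}r_tM_{t+1}$. Since $r_t=O(\log t)$, the strong law lets us replace $M_{t+1}$ by $\mu$, with error $o(T)$. Thus

$$\liminf_{T\to\infty} \frac1T\sum_{t<T}r_t\ge\frac{\gamma}{8\mu}.$$

Finally, $\sin\theta_t\ge r_t/\|w_t\|\ge r_t/(B+t)$. ∎

The next two theorems use the following standard densities, valid for $d\ge5$. Each is given up to a normalizing factor that lies between two positive absolute constants.

- $X$ has density $\sqrt d\,(1-u^2)^{(m-3)/2}$ on $[-1,1]$.
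- $Y=P_Vw_0/r_0$ has density $d^{(d-m)/2}(1+\|u\|^2)^{-d/2}$ on $V$.
- Each of $\alpha_0/r_0$ and $\beta_0/r_0$ has density $\sqrt d\,(1+u^2)^{-(m+1)/2}$ on $\mathbb R$.

The last two are scaled Student densities, as one sees by writing $w_0$ as a normalized Gaussian vector. In particular, the density of $\sqrt d\,X$ is at most $Ce^{-u^2/2}$, and that of $\sqrt d\,Y$ is at least $ce^{-\|u\|^2/2}$.

**Lemma 5.** Let $d\ge5$ and $1/k\le\varphi\le1/4$. Define $s\in(0,1)$ by $P(X\ge s)=\varphi$, and put $\bar s=s\sqrt d$. The following hold with absolute constants.

(i) $c\le\bar s\le C\sqrt{\log k}$ and $\varphi\le Ce^{-\bar s^2/2}/\bar s$.

(ii) $P(X\ge\zeta s)\ge\varphi^\zeta/2$ for $0\le\zeta\le1$.

(iii) If $d\ge C\log^2k$, then $\varphi\ge ce^{-\bar s^2/2}/\bar s$.

**Proof.** The density bound gives $\frac14\le\frac12-\varphi\le C\bar s$ and the tail estimate in (i). Together with $\varphi\ge1/k$, these give the upper bound on $\bar s$.

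Since $m\ge3$, the density of $X$ is log-concave. The tail function of a log-concave density is log-concave [13]. Interpolating between $0$ and $s$ gives (ii).

For (iii), let $s'=(\bar s+1/\bar s)/\sqrt d$. By (i), $s'\le1/2$ and $ds'^4\le C$. On $[s,s']$ the density of $X$ is at least

$$c\sqrt d\exp(-ds'^2/2-ds'^4/2)\ge c\sqrt d\,e^{-\bar s^2/2}.$$

Integrate over this interval. ∎

**Theorem 2 (Polynomial Training Time).**

**Proof.** We may assume that $k$ exceeds a constant depending on $\rho$, since otherwise the statement is vacuous. Note that $\Lambda\ge\log k$. Set

$$\varphi=16^{-2/\gamma}\Lambda/k,\qquad \zeta=1-\gamma/2,\qquad \epsilon=1/\log k\le\gamma/8.$$

Take $s,\bar s$ from Lemma 5, and put

$$q=P(M<s)=(1-\varphi)^n\ge e^{-2n\varphi}\ge\eta^{1/16}.$$

**(a) Lucky filters.** Call a filter *lucky* if

$$\alpha_0\ge(1+\epsilon)sr_0,\qquad \beta_0\le(1-\tfrac{3\gamma}4)sr_0,\qquad r_0\ge\tfrac1{3\eta}.$$

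Choose orthonormal coordinates on $V$ in which $p_+=(1,0)$ and $p_-=(\rho,\sqrt{1-\rho^2})$. Omit the second coordinate if $\rho=-1$. Consider the event

$$\sqrt d\,Y_1\in[(1+\epsilon)\bar s,\,(1+\gamma/4)\bar s],\qquad \sqrt d\,Y_2\in[-1,0].$$

On it the filter is lucky, because $\rho_+(1+\gamma/4)\le1-3\gamma/4$ and $\|Y\|\le2$.

The first interval has length at least $\gamma\bar s/8\ge c/\bar s$. On its initial segment of length $c/\bar s$ we have $u^2\le\bar s^2+C$, since $\epsilon\bar s^2\le C$. So the event has probability at least $ce^{-\bar s^2/2}/\bar s\ge c\varphi$.

By the Chernoff bound, outside probability $2e^{-ch\Lambda/k}$, each sign has at least $\omega h$ lucky filters, where $\omega=c\Lambda/k$.

**(b) Four likely events.** Fix a lucky initialization. Then $\alpha_t\ge\beta_t$ for all $t$. Put

$$T_0=\lceil k^{1/4}q^{-2}\rceil,\qquad\kappa=\gamma q/48.$$

For large $k$, we have $T_0\le2\eta^{-3/8}\le\epsilon r_0$. Consider the following events.

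- $\mathcal E_1$: $M_j\ge\zeta s$ for all $j\le T_0$.
- $\mathcal E_2$: $\#\{j\le t:y_j=1,\ M_j<s\}\ge qt/8$ for all $t\ge T_0$.
- $\mathcal E_3$: $I_t-J_t\le2\kappa t$ for all $t\ge T_0$.
- $\mathcal E_4$: $r_t\le r_0+2\kappa t$ for all $t\ge T_0$.

We have $\varphi^\zeta\ge16\varphi$ and $n\varphi^\zeta\ge k^{\gamma/2}/2$. Lemma 5(ii) and a union bound give

$$P(\mathcal E_1^c)\le2k^{1/4}\exp(4n\varphi-n\varphi^\zeta/2)\le2k^{1/4}\exp(-k^{\gamma/2}/8).$$

Lemma 1, with offset $qT_0/8$ and slope $q/4$, gives $P(\mathcal E_2^c)\le e^{-q^2T_0/16}$. The increments of $I_t-J_t$ have nonpositive conditional mean because $\alpha_t\ge\beta_t$, so $P(\mathcal E_3^c)\le e^{-2\kappa^2T_0}$. Lemma 2(iii) gives $P(\mathcal E_4^c)\le e^{1-\kappa^2T_0}$. All four events therefore hold outside probability $Ce^{-k^c}$.

**(c) A lucky filter keeps its advantage.** On these events, we show that $\alpha_t\ge sr_t$ for all $t$.

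For $t\le T_0$ we have $|r_t-r_0|\le T_0\le\epsilon r_0$. Hence, for $t<T_0$,

$$N_{t+1}\ge(1-\epsilon)\zeta sr_0\ge(1-\tfrac{3\gamma}4)sr_0\ge\beta_0.$$

A negative hit in this period thus requires $\beta_t>\beta_0$. By (3), $\alpha_t\ge\alpha_0\ge sr_t$ for $t\le T_0$.

Let $t\ge T_0$, and assume the claim at all earlier times. Every step counted in $\mathcal E_2$ is then a positive hit. By (1) and $\mathcal E_3$,

$$\alpha_t\ge\alpha_0+\gamma J_t-\rho_+(I_t-J_t)\ge\alpha_0+4\kappa t.$$

Together with $\mathcal E_4$ and $s\le1$, this proves the claim at time $t$.

**(d) Accuracy.** The last bound and $\mathcal E_4$ give $\alpha_t>r_t$ for all $t\ge\tau=\lceil B/\kappa\rceil$. For large $k$,

$$\tau\ge\max\{T_0,\ k,\ 16B/\gamma\},\qquad 4\tau\le C\eta^{-17/16}\le\eta^{-2}.$$

By Lemma 3, each lucky filter has $\alpha_t\ge\gamma t/32$ for all $t\ge\eta^{-2}$, outside probability $Ce^{-k^c}$.

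Apply Lemma 4 with $b=\gamma/32$ and $T=\eta^{-2}$. Since $\omega/\eta\ge c\log k$, its condition on $T$ holds, and $(b\omega)^2T\ge c\log^2k$. Adding the failure probability from (a) proves the theorem. ∎

**Theorem 3 (Exponential Lower Bound).**

**Proof.** All constants in this proof are absolute. We may assume that $k$ is large and that $\varphi=20\Lambda_T/k\le1/4$, since otherwise the statement is vacuous. Take $s,\bar s$ from Lemma 5. Then

$$P(M<s)=(1-\varphi)^n\le e^{-10\Lambda_T}\le k^{-10}. \tag{8}$$

Call a filter *blind* if $\max\{\alpha_t,\beta_t\}\le sr_t$ for all $t\le T$. Steps (a)–(d) show that a filter is blind with probability at least $1-C\varphi$.

**(a) A comparison process.** Define

$$\Gamma_t(r)=\sqrt{r^2+2y_tM_tr+\mathbb 1\{M_t>0\}},\qquad \tilde r_0=r_0,\qquad\tilde r_t=\Gamma_t(\tilde r_{t-1}).$$

If $M_t>0$, then $\Gamma_t(r)$ is the norm of $(r+y_tM_t,\sqrt{1-M_t^2})$. Otherwise $\Gamma_t(r)=r$. So $\Gamma_t$ is 1-Lipschitz and $|\Gamma_t(r)-r|\le1$.

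The true process has $r_t=r_{t-1}$ on a hit, and $r_t=\Gamma_t(r_{t-1})$ otherwise. By induction and (1),

$$|r_t-\tilde r_t|\le K_t,\qquad \max\{\alpha_t,\beta_t\}\le A+K_t, \tag{9}$$

where $A=\max\{\alpha_0,\beta_0,0\}$.

**(b) Negative powers are supermartingales.** Let $1\le\ell\le\ell_0:=1+(m+1)s^2$. By Lemma 5(i), $\ell_0\le C\log k$. We claim that, for $r>0$ and $v=1/(1+r^2)$,

$$E\big[(r/\Gamma_t(r))^{2\ell}\big]\le1-\tfrac14(1-e^{-\ell v}). \tag{10}$$

Condition on $M_t=M>0$, and put $u=2rM/(1+r^2)$. The average over the label equals

$$(1-v)^\ell(1-u^2)^{-\ell}\,\frac{(1-u)^\ell+(1+u)^\ell}2.$$

The last factor is at most $\cosh(\ell u)\le e^{\ell^2u^2/2}\le(1-u^2)^{-\ell^2/2}$. Also $u^2=4v(1-v)M^2$ and $4v(1-v)\le1$, so Bernoulli's inequality gives $1-u^2\ge(1-M^2)^{4v}$. The average is therefore at most

$$e^{-\ell v}(1-M^2)^{-8\ell^2v}.$$

For $m\ge12$, the density of $X$ gives

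$$E(1-M^2)^{-m/4}\le1+Cn\sqrt d\int_{-1}^1(1-u^2)^{(m-6)/4}\,du\le Ck.$$

The assumption on $d$ ensures that $m\ge32\ell^2$ and $m\ge128\ell\log(Ck)$. By Jensen's inequality,

$$E(1-M^2)^{-8\ell^2v}\le(Ck)^{32\ell^2v/m}\le e^{\ell v/4}.$$

The ratio in (10) equals 1 on $\{M=0\}$, which has probability at most $1/2$. So the left side of (10) is at most $\frac12(1-e^{-\ell v})+e^{-3\ell v/4}$. Since $1-e^{-3a/4}\ge\frac34(1-e^{-a})$ for $a\ge0$, this proves (10).

**(c) Four likely events.** Put

$$\sigma=\frac1{k\sqrt d},\qquad T_1=\min\{T,\lceil16k^6/\eta^2\rceil\},\qquad U_t=\#\{j\le t:M_j<\sigma\}.$$

For large $k$, we have $\sigma\le s\le k^2\sigma$ and $T_1\le e^{9\Lambda_T}$. Consider the following events.

- $\mathcal G_1$: $A\le s\tilde r_t$ for all $t\ge0$.
- $\mathcal G_2$: $\tilde r_t\ge\sqrt t/k$ for all $1\le t\le T$.
- $\mathcal G_3$: $M_j\ge s$ for all $j\le T_1$.
- $\mathcal G_4$: $U_t\le\sigma\sqrt t/(4k)$ for all $t\le T$.

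*The event $\mathcal G_1$.* Let $g$ be the common density of $\alpha_0/r_0$ and $\beta_0/r_0$. Apply Ville's inequality to $\tilde r_t^{-2\ell_0}$ given the initialization, and then average:

$$P(\mathcal G_1^c)\le2\int_0^\infty\min\{1,(u/s)^{2\ell_0}\}\,g(u)\,du.$$

On $(0,s]$ we have $-ug'(u)/g(u)\le\ell_0$, so $g(u)\le g(s)(s/u)^{\ell_0}$. The integral over $(0,s]$ is thus at most $sg(s)/(\ell_0+1)\le g(s)/(ms)$. The remainder is at most

$$\frac1s\int_s^\infty ug(u)\,du=\frac{(1+s^2)g(s)}{(m-1)s}.$$

Since $ds^4\le C$, we have $g(s)\le C\sqrt d\,e^{-\bar s^2/2}$. Lemma 5(iii) now gives

$$P(\mathcal G_1^c)\le Ce^{-\bar s^2/2}/\bar s\le C\varphi.$$

*The event $\mathcal G_2$.* Outside probability $2^{-n}+Cke^{-d/8}\le C/k$, we have $0<M_1\le1/2$, and hence $\tilde r_1^{-2}\le2$. On this event let $e_t=E[\tilde r_t^{-2}\mid\mathcal F_1]$, so that $e_t\le2$ for $t\ge1$.

By (10) with $\ell=1$,

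$$E[\tilde r_{t+1}^{-2}\mid\mathcal F_t]\le\phi(\tilde r_t^{-2}),\qquad \phi(a)=a-\frac{a^2}{8(1+a)}.$$

The function $\phi$ is concave, so $e_{t+1}\le e_t(1-e_t/24)$. This gives $1/e_{t+1}\ge1/e_t+1/24$, and hence $e_t\le24/t$.

By Ville's inequality, $\mathcal G_2$ fails on a block $[2^j,2^{j+1})$ with conditional probability at most $48/k^2$. There are at most $2k+1$ blocks, so $P(\mathcal G_2^c)\le C/k$.

*The event $\mathcal G_3$.* By (8), $P(\mathcal G_3^c)\le T_1e^{-10\Lambda_T}\le1/k$.

*The event $\mathcal G_4$.* We have $P(M<\sigma)\le(\frac12+\frac Ck)^n\le C2^{-k}$. If $T\le2^k/k$, then $U_T=0$ outside probability $C/k$. If $T\le4^k/(k^6d)$, Markov's inequality on dyadic blocks gives

$$P(\mathcal G_4^c)\le\sum_{j\ge0:\,2^j\le T}\frac{4k\,EU_{2^{j+1}}}{\sigma2^{j/2}}\le C2^{-k}k^2\sqrt{dT}\le\frac Ck.$$

All four events therefore hold with probability at least $1-C\varphi$.

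**(d) The filter is blind on these events.** Suppose $t<T_1$ and $K_t=0$. Then $r_t=\tilde r_t$, and $\mathcal G_1,\mathcal G_3$ give $A\le sr_t\le N_{t+1}$. So the next step is not a hit. By induction, $K_{T_1}=0$, and the required inequality holds up to time $T_1$.

If $T_1<T$, we show that $K_t\le U_t$ for $T_1\le t\le T$. Assume this at time $t$. By $\mathcal G_2$ and $\mathcal G_4$, we have $K_t\le\sigma\tilde r_t/4$. Also $\tilde r_t\ge4k^2/\eta$, so

$$A\le sr_0\le k^2\sigma/\eta\le\sigma\tilde r_t/4.$$

By (9), $r_t\ge\tilde r_t/2$ and

$$\max\{\alpha_t,\beta_t\}\le\sigma\tilde r_t/2\le\sigma r_t\le sr_t.$$

A hit at the next step therefore requires $M_{t+1}<\sigma$. This completes the induction and shows that the filter is blind.

**(e) Accuracy.** Given the whole data sequence, the filters with their signs are i.i.d. By Jensen's inequality,

$$P(\text{all filters are blind})=E\big[P(\text{filter 1 is blind}\mid\text{data})^h\big]\ge(1-C\varphi)_+^h.$$

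Suppose all filters are blind, fix $t\le T$, and draw a test background. By (8), outside probability $hk^{-10}$, every filter responds at least as strongly to the background as to either key pattern. For such a background, the network has the same output under both labels, so it classifies at most one of them correctly. ∎

**Corollary 1 (Width and Time).**

**Proof.** (1) The first bound follows from Theorem 2.

Now let $C\le h\le ck/\log(1/\eta)$. Both signs have a safe filter with probability at least $0.9$. Theorem 1(3), with $\omega=1/h$, $\delta=0.1$ and $B\le2^{k+1}$, gives $T(h,\eta)\le C4^k$.

For the lower bound, note that $\Lambda_T\le2\log(1/\eta)$. If $c$ is small, the event in Theorem 3 has probability at least $1-Ch\Lambda_T/k\ge1/2$. On that event the accuracy is below 1.

(2) For the upper bound, apply part (1) with $\eta=e^{-C_1k/h}$ and $C_1$ large. The assumed range of $h$ ensures that $2^{-k}\le\eta\le1/k$.

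For the lower bound, take $T=\lfloor e^{c_1k/h}\rfloor\le2^k/k$ with $c_1$ small. For every $\eta$, we have $\Lambda_T\le\log(2k)+c_1k/h$. Hence $Ch\Lambda_T/k\le1/2$ when $c$ and $c_1$ are small, and Theorem 3 gives $T(h,\eta)>T$. ∎

### Proofs for Section 4

**Theorem 4 (Learning with a General Background).**

**Proof.** Put $A=1+0.57/\gamma$ and $\lambda=\sqrt{2\log(200L)}$. We write $E_\xi$ and $P_\xi$ for averages over a fresh background.

**(a) Initialization.** Write $w_0=g/(\eta\|g\|)$ with $g$ standard Gaussian. Let $g_\perp$ be its projection on $V^\perp$, and let $g_1,g_2$ be its coordinates on $V$, chosen as in the proof of Theorem 2.

An input has at most $L$ distinct background patches, so $E_gE_\xi e^{\lambda N(g_\perp)}\le2Le^{\lambda^2/2}$. By Markov's inequality, with probability at least $1/4$,

$$E_\xi e^{\lambda N(g_\perp)}\le4Le^{\lambda^2/2}=e^{\lambda^2}/50,\qquad\|g_\perp\|^2\le4d.$$

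Independently, the event $g_1\in[A\lambda,A\lambda+1]$, $g_2\in[-1,0]$ has probability at least $ce^{-(A\lambda+1)^2/2}$. This is at least $cL^{-\chi}$, because $\chi>A^2$.

Call the filter *good* if both events hold, and put $\nu=\lambda/(\eta\|g\|)$. By the inequalities of Jensen and Markov, a good filter satisfies

$$\alpha_0\ge A\nu,\qquad\alpha_0\ge\beta_0,\qquad E_\xi N(z_0)\le\nu,\qquad P_\xi\{N(z_0)\le\nu\}\ge0.98.$$

Moreover, $\nu\ge c/(\eta\sqrt d)$. By the assumption on $\eta$, we may take $\nu\ge\max\{100,C\log(2/\delta)\}$.

**(b) Movement of the non-key part.** Let $\ell=1.1\nu/\gamma$ and

$$\Psi(v)=\begin{cases}(\|v\|^2+\ell^2)/(2\ell),&\|v\|\le\ell,\\ \|v\|,&\|v\|>\ell.\end{cases}$$

This function is 1-Lipschitz and at least $\|v\|$. Its gradient $v/\max\{\|v\|,\ell\}$ is $(1/\ell)$-Lipschitz. With $v_t=z_t-z_0$, a background update therefore increases $\Psi(v_t)$ by at most

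$$\frac{y\langle\xi_*,v_t\rangle}{\max\{\|v_t\|,\ell\}}+\frac1{2\ell}.$$

Fix the background. Since $\alpha_t\ge\beta_t$, such an update occurs for both labels, for neither, or for the negative label only. In the first case, the linear terms cancel. In the last case,

$$-\langle\xi_*,v_t\rangle=\langle\xi_*,z_0\rangle-N(z_t)\le N(z_0).$$

Hence

$$E[\Psi(v_{t+1})-\Psi(v_t)\mid\mathcal F_t]\le\frac{\nu+1}{2\ell}\le0.46\gamma.$$

**(c) Growth of the key response.** Let $G_t=\alpha_t-\nu-\Psi(v_t)$. Then $G_0\ge0.02\nu/\gamma$ and $|G_{t+1}-G_t|\le1$.

If $G_t>0$, every background with $N(z_0)\le\nu$ has $N(z_t)\le\nu+\|v_t\|<\alpha_t$. Using $\alpha_t\ge\beta_t$, we get

$$E[\alpha_{t+1}-\alpha_t\mid\mathcal F_t]=\tfrac12P_\xi\{N(z_t)<\alpha_t\}-\tfrac\rho2P_\xi\{N(z_t)<\beta_t\}\ge0.49\gamma.$$

So $G_t$ has drift at least $0.03\gamma$ whenever it is positive. Apply Lemma 1 to

$$D_{t+1}=\tfrac12\big(0.03\gamma-G_{t+1}+G_t\big)\,\mathbb 1\{G_t>0\},$$

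with offset $G_0/2$ and slope $0.01\gamma$. Outside probability $e^{-\nu/5000}$, induction gives $G_t>0.01\gamma t$ for all $t$. In particular, $\alpha_t\ge\gamma t/100$ for all $t$.

**(d) Accuracy.** By the Chernoff bound and the assumption on $h$, each sign has at least $cL^{-\chi}h$ good filters, outside probability $\delta/2$. Apply Lemma 4 with $b=\gamma/100$ and $\omega=cL^{-\chi}$. For $T=C(L^\chi/\eta+L^{2\chi}\log(2/\delta))$, its condition on $T$ holds and its failure probability is at most $\delta/2$. ∎
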